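# The Closed-Loop Gain of Tube-based Model Predictive Control with Asynchronously Updated Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In system level tube-MPC with asynchronous computation, a secondary process designs tube controllers, and a primary process uses them only to tighten constraints. This paper determines what these controllers guarantee about closed-loop performance. For LQR terminal ingredients, we show that the applied deviation from the LQR stays close, in the $\ell_2$ sense, to a Fejér mean of the tube responses. The error bound does not involve the constraints. Suppose that all tube controllers are within $\mathcal H_\infty$ distance $\gamma$ of the LQR, the horizon is $N\ge4$, the memory has $M\ge2$ slots, updates are at least $\tau$ steps apart, and no regularizer is used. Then the gain from disturbance to deviation, in the worst case over plants of all dimensions and over all tube sequences, is of order $\gamma\sqrt{N\min\{N,M+N/\tau\}}$. A proximal cost term removes the leading factor $\sqrt N$ without changing the feasible set.

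**Keywords:** Predictive control, Robust control (linear case), Disturbance rejection

## 1. Introduction

Tube-based model predictive control (MPC) plans a nominal trajectory and reserves part of the constraints for the response of a tube controller to future disturbances. System level tube-MPC (SLTMPC) optimizes this controller online (Sieber et al., 2021). Sieber et al. (2022) move the optimization to a slow secondary process, which writes tubes into the memory of a fast primary process. They prove recursive feasibility and suggest several objectives for the secondary process, including an $\mathcal H_\infty$ cost.

However, the primary process never executes a tube controller. It reads the tightened constraints, minimizes a nominal cost, and replans after every disturbance. This raises the question of whether the closed loop inherits the performance of the stored tubes, and how the answer depends on the memory size and the update rate.

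*Contributions:* We answer this question for LQR terminal ingredients.

- We bound the distance between the closed loop and a tapered version of the tube controllers, for arbitrary updates and convex regularizers (Theorem 1). For scalar responses to a constant disturbance, the bound is exact (Theorem 2).
- Without a regularizer, we determine the worst-case gain up to an absolute constant (Theorem 3). The $\mathcal H_\infty$ distance of the tubes from the LQR is amplified by a factor of order $\sqrt N$ for one tube, $\sqrt{NM}$ for a fixed memory of $M\le N$ tubes, and $N$ for updates at every step. The examples attaining these orders have dimensions that grow with $N$.
- We give two ways to limit the amplification: a proximal term in the primary process, or a decay constraint in the secondary process (Corollaries 1 and 2).

*Related Work:* If the tubes are generated by the LQR, tube-MPC converges to the LQR (Chisci et al., 2001). For optimized tubes and a nominal cost, input-to-state stability is established by Goulart et al. (2006), Parsi et al. (2022) and Sieber et al. (2024). These results rely on continuity properties of the optimization problem and do not give a linear gain in terms of the tube responses. Goulart et al. (2009) obtain an $\ell_2$ gain by using a min-max cost, and Wang et al. (2008) modify the cost to obtain convergence to the LQR. For independent zero-mean disturbances, Kouvaritakis et al. (2013) bound the average cost under a fixed Toeplitz feedback, and Muñoz-Carpintero and Cannon (2019) prove convergence to the LQR when arbitrarily small disturbances have positive probability. Our bounds hold for every disturbance sequence, and Theorem 2 shows that convergence can then fail.

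Fusing tubes is due to Kögel and Findeisen (2020). Using the optimality condition of a quadratic program as a quadratic constraint is also an established idea, see e.g. Heath and Wills (2007). We apply it to the candidate solution of Sieber et al. (2022).

Section 2 states the setting. Section 3 proves the upper bounds and Section 4 their tightness. Section 5 works through an example, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation and Basic Definitions

We write $|\cdot|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. For a signal, $\|y\|_T^2=\sum_{k=0}^T|y(k)|^2$, and $\|y\|$ is the full $\ell_2$ norm. Minkowski addition and Pontryagin subtraction are $\oplus$ and $\ominus$. For a linear functional $\varphi$, let $h_{\mathcal S}(\varphi)=\max_{\mathcal S}\varphi$. A set $\mathcal S$ is robust positively invariant (RPI) for $(A,\mathcal W)$ if $A\mathcal S\oplus\mathcal W\subseteq\mathcal S$. The bracket $[\cdot]$ equals 1 if its argument is true and 0 otherwise.

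### 2.2 SLTMPC with Asynchronous Computation

Consider
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W,$$
subject to $x\in\mathcal X$ and $u\in\mathcal U$. All three sets are compact, convex and contain the origin in their interior, and $\mathcal X,\mathcal U$ are polytopes. The cost weights are $Q\succeq0$ and $R\succ0$.

**Assumption 1.** The terminal weight $P\succ0$ is the stabilizing solution of the Riccati equation, and the terminal controller is the LQR gain $K$. With $A_K=A+BK$, the polytope $\mathcal X_f\subseteq\mathcal X$ is RPI for $(A_K,\mathcal W)$ and satisfies $K\mathcal X_f\subseteq\mathcal U$.

A *tube* consists of a scalar $\alpha\ge0$ and responses satisfying $\Phi_x^1=I$ and $\Phi_x^{i+1}=A\Phi_x^i+B\Phi_u^i$ for $i=1,\dots,N$. Put $\Gamma=\Phi_x^{N+1}$, $\mathcal F_i^x=\bigoplus_{r=1}^i\Phi_x^r\mathcal W$ and $\mathcal F_i^u=\bigoplus_{r=1}^i\Phi_u^r\mathcal W$. Every tube is required to satisfy
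$$\alpha A_K\mathcal X_f\oplus\Gamma\mathcal W\subseteq\alpha\mathcal X_f\subseteq\mathcal X\ominus\mathcal F_N^x,\qquad \alpha K\mathcal X_f\subseteq\mathcal U\ominus\mathcal F_N^u. \tag{1}$$

The memory holds up to $M$ tubes, indexed by $j$. At time $k$, the primary process chooses convex weights $\lambda$ and a trajectory $z_{i+1}=Az_i+Bv_i$, $z_0=x(k)$, such that, for $0\le i<N$,
$$z_i\in\bigoplus_j\lambda_j(\mathcal X\ominus\mathcal F^x_{i,j}),\quad v_i\in\bigoplus_j\lambda_j(\mathcal U\ominus\mathcal F^u_{i,j}),\quad z_N\in\bigoplus_j\lambda_j\alpha_j\mathcal X_f. \tag{2}$$
It minimizes $|z_N|_P^2+\sum_{i<N}(|z_i|_Q^2+|v_i|_R^2)+\mathcal R_k(\lambda)$, where $\mathcal R_k$ is a finite convex regularizer, and applies $u(k)=v_0$.

The secondary process may supply any tubes. A new tube is stored only in a slot that is empty or had weight zero at the previous step. We assume feasibility at $k=0$, and call a closed-loop trajectory with any selection of optimizers a *run*. *Synchronous SLTMPC* minimizes the nominal cost over the trajectory and one arbitrary tube.

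### 2.3 Deviation from the LQR

Let $H=R+B^\top PB$. The Riccati equation gives
$$|z|_Q^2+|v|_R^2+|Az+Bv|_P^2-|z|_P^2=|H^{1/2}(v-Kz)|^2. \tag{3}$$
As in Chisci et al. (2001), we therefore use the variables $c_i=H^{1/2}(v_i-Kz_i)$, and call $\mathbf c=(c_0,\dots,c_{N-1})$ the *plan*. The nominal cost is $|x(k)|_P^2+|\mathbf c|^2$. We set $c_i=0$ for $i\ge N$.

Our performance signal is
$$y(k)=c_0(k)=H^{1/2}(u(k)-Kx(k)).$$
If $(x^\circ,u^\circ)$ is the LQR trajectory with the same initial state and disturbances, then (3) gives
$$\|y\|_T^2=\sum_{k=0}^T\big(|x(k)-x^\circ(k)|_Q^2+|u(k)-u^\circ(k)|_R^2\big)+|x(T+1)-x^\circ(T+1)|_P^2 .$$

For a tube, define
$$D^i=H^{1/2}(\Phi_u^i-K\Phi_x^i),\qquad i=1,\dots,N.$$
The *norm of the tube* is the $\mathcal H_\infty$ norm of the filter with taps $D^1,\dots,D^N$. By (3), this is the $(Q,R)$-weighted $\mathcal H_\infty$ distance between the closed loops of the LQR and of the tube controller, continued by $K$ after $N$ steps. In particular, it is at most the sum of their $\mathcal H_\infty$ costs. We write $D^i(k)=\sum_j\lambda_j(k)D^i_j$ for the taps in use at time $k$.

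## 3. Closed-Loop Gain of the Primary Process

### 3.1 Candidates and Revisions

For $k\ge1$, define the *candidate* $\hat{\mathbf c}(k)$ and the *revision* $\mathbf e(k)$ by
$$\hat c_i(k)=c_{i+1}(k-1)+D^{i+1}(k-1)w(k-1),\qquad \mathbf e(k)=\mathbf c(k)-\hat{\mathbf c}(k). \tag{4}$$
We analyze the slightly more general primary process
$$\min\ |\mathbf c|^2+\rho|\mathbf c-\hat{\mathbf c}(k)|^2+\mathcal R_k(\lambda)\quad\text{s.t. (2)}, \tag{5}$$
where $\rho\ge0$ and $\hat{\mathbf c}(0)$ is arbitrary. Throughout, $\sigma=1+2\rho$. The scheme of Sieber et al. (2022) is the case $\rho=0$, $\sigma=1$.

**Lemma 1.** Under Assumption 1, problem (5) remains feasible, and for $k\ge1$,
$$2\mathbf c(k)^\top\mathbf e(k)+2\rho|\mathbf e(k)|^2\le\mathcal R_k(\lambda(k-1))-\mathcal R_k(\lambda(k)).$$

*Proof.* Take the solution $(\mathbf z,\mathbf v,\lambda)$ at time $k-1$, and append $v_N=Kz_N$ and $z_{N+1}=A_Kz_N$. The tubes with $\lambda_j>0$ are still in memory at time $k$. With $w=w(k-1)$, put
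$$\hat z_i=z_{i+1}+\sum_j\lambda_j\Phi^{i+1}_{x,j}w,\qquad \hat v_i=v_{i+1}+\sum_j\lambda_j\Phi^{i+1}_{u,j}w .$$
This is a nominal trajectory from $x(k)$ with plan $\hat{\mathbf c}(k)$.

For $i<N$, conditions (1) and (2) allow us to write $z_{i+1}=\sum_j\lambda_jz^j$ with $z^j\in\mathcal X\ominus\mathcal F^x_{i+1,j}$. Then $z^j+\Phi^{i+1}_{x,j}w\in\mathcal X\ominus\mathcal F^x_{i,j}$, which gives the state constraint. The inputs are treated identically. Decomposing $z_N$ into points of $\alpha_j\mathcal X_f$ and using (1) gives the terminal constraint. Hence $(\hat{\mathbf c}(k),\lambda(k-1))$ is feasible.

The feasible set is jointly convex in $(\mathbf c,\lambda)$. Move a fraction $t$ of the way from the optimizer to this point. The cost there is at most
$$|\mathbf c(k)-t\mathbf e(k)|^2+\rho(1-t)^2|\mathbf e(k)|^2+(1-t)\mathcal R_k(\lambda(k))+t\mathcal R_k(\lambda(k-1)),$$
with equality at $t=0$. The derivative of this expression at $t=0$ is therefore nonnegative, which is the claim. ∎

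We will sum Lemma 1 over time and collect the terms that concern the same input. The next lemma evaluates one such group.

**Lemma 2.** Let $s_0=0,s_1,\dots,s_{N-1},\hat s$ and $e_0,\dots,e_{N-1}$ be vectors. Define
$$f=\frac{\sigma\hat s+\sum_{r<N}s_r}{N+\sigma},\qquad \Delta=|\hat s-f|^2+\frac1\sigma\sum_{r<N}|s_r-f|^2. \tag{6}$$
Let $c_i=\hat s-s_i+\sum_{j\ge i}e_j$ and $S=\sum_{i<N}(2c_i^\top e_i+2\rho|e_i|^2)$. Then
$$S=|c_0|^2-|\hat s|^2+\sum_{i<N}(\sigma|e_i|^2-2s_i^\top e_i), \tag{7}$$
$$S=\frac{N+\sigma}{N}|c_0-f|^2-\Delta+\sigma\sum_{i<N}|e_i-e_i^*|^2, \tag{8}$$
where $e_i^*=(c_0-\hat s)/N+(s_i-\bar s)/\sigma$ and $\bar s=\frac1N\sum_{r<N}s_r$.

*Proof.* Let $E_i=\sum_{j\ge i}e_j$ and $E=E_0=c_0-\hat s$. Summing $2E_i^\top e_i=|E_i|^2-|E_{i+1}|^2+|e_i|^2$ gives
$$S=|E|^2+2\hat s^\top E+\sum_i(\sigma|e_i|^2-2s_i^\top e_i),$$
which is (7). Separating $e_i$ and $s_i$ from their means yields
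$$S=\Big(1+\frac\sigma N\Big)|E|^2+2(\hat s-\bar s)^\top E-\frac1\sigma\sum_i|s_i-\bar s|^2+\sigma\sum_i|e_i-e_i^*|^2 .$$
To obtain (8), complete the square in $E$ and use
$$c_0-f=E+\frac{N(\hat s-\bar s)}{N+\sigma},\qquad \Delta=\frac{N|\hat s-\bar s|^2}{N+\sigma}+\frac1\sigma\sum_i|s_i-\bar s|^2. \qquad∎$$

### 3.2 The Fejér Mean of the Tube Responses

Fix $T$, and replace $w(k)$ by zero outside $0\le k<T$. The outputs of the tube filters, truncated after $r$ taps, are
$$s_r(t)=\sum_{i=1}^rD^i(t-i)w(t-i),\qquad r=0,\dots,N.$$
Put $\hat s(t)=s_N(t)+c_t(0)$, and define $f(t)$ and $\Delta(t)$ by (6). For $t\ge N$,
$$f(t)=\sum_{i=1}^N\Big(1-\frac i{N+\sigma}\Big)D^i(t-i)w(t-i).$$
For $\rho=0$, this is the Fejér mean of the partial sums $s_0,\dots,s_N$, and $\Delta$ measures their dispersion. The regularizer enters through
$$\mathcal A_T=\sum_{k=1}^T\big(\mathcal R_k(\lambda(k-1))-\mathcal R_k(\lambda(k))\big),\qquad \mathcal A_T^+=\max\{\mathcal A_T,0\}.$$

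**Theorem 1.** Under Assumption 1, every run of (5) satisfies
$$\|y-f\|_T^2\le\frac N{N+\sigma}\Big(\sum_{t\ge0}\Delta(t)+\mathcal A_T\Big), \tag{9}$$
$$\|y\|_T^2\le\|\hat s\|^2+\frac1\sigma\sum_{r=1}^{N-1}\|s_r\|^2+\mathcal A_T. \tag{10}$$

*Proof.* Set $\mathbf e(k)=0$ for $k\le0$ and $k>T$, and continue the plans after time $T$ by $c_i(k)=c_{i+1}(k-1)$. Then (4) holds for all $k\ge1$, and all sequences have finite support. Iterating (4) gives, for $0\le i\le\min\{t,N-1\}$,
$$c_i(t-i)=\hat s(t)-s_i(t)+\sum_{j=i}^{N-1}e_j(t-j).$$

For each $t\ge0$, apply Lemma 2 with $e_i=e_i(t-i)$ and call the resulting sum $S(t)$. Its terms with $i\ge t$ vanish, and $c_0=y(t)$ for $t\le T$. Each pair $(k,i)$ occurs for exactly one $t=k+i$, so Lemma 1 gives
$$\sum_{t\ge0}S(t)=\sum_{k=1}^T\big(2\mathbf c(k)^\top\mathbf e(k)+2\rho|\mathbf e(k)|^2\big)\le\mathcal A_T .$$
Now (8) implies (9). Likewise, (7) and $\sigma|e|^2-2s^\top e\ge-|s|^2/\sigma$ imply (10). ∎

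**Remark 1.** For a time-invariant regularizer, $\mathcal A_T$ telescopes. For the age penalty $\mathcal R_k(\lambda)=\vartheta\sum_j\lambda_j\,\mathrm{age}_j(k)$ with $\vartheta\ge0$, we have $\mathcal A_T\le\mathcal R_0(\lambda(0))+\vartheta T$. This penalty thus adds at most $\sqrt\vartheta$ to the long-run root mean square bounds.

### 3.3 Gain Bounds

**Corollary 1.** Let Assumption 1 hold and let all tubes have norm at most $\gamma$. Suppose that at most $J$ distinct tubes receive positive weight in any $N$ consecutive steps, or let $J=N$. Then
$$\|y\|_T\le|\mathbf c(0)|+\gamma\sqrt{J\Big(2+\frac{N-2}\sigma\Big)}\,\|w\|_T+\sqrt{\mathcal A_T^+}.$$
For $\rho=0$, the gain is at most $\gamma\sqrt{NJ}$.

*Proof.* Freeze the weights along the run, and let $\mathcal D$ be the linear map $w\mapsto s_N$. Let $w_{[k]}$ be the restriction of $w$ to $\{k,\dots,k+N-1\}$. Write $\lambda_\theta(t)$ for the weight of tube $\theta$ at time $t$. Since $\sum_\theta\lambda_\theta(t)^2\le1$,
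$$\|\mathcal Dw_{[k]}\|\le\gamma\sum_\theta\|\lambda_\theta w_{[k]}\|\le\gamma\sqrt J\,\|w_{[k]}\|.$$
Splitting $w_{[k]}$ into its $N$ impulses gives the same bound with $J=N$.

We have $s_r(k+r)=(\mathcal Dw_{[k]})(k+r)$ for $1\le r\le N$. Summing over $r$ and $k\in\mathbb Z$ gives
$$\sum_{r=1}^N\|s_r\|^2\le NJ\gamma^2\|w\|^2.$$
For a single filter, this is the classical estimate of Schur and Szász for partial sums of a bounded power series.

Next, partition time into blocks of length $N$. Each $s_N(t)$ depends on at most two blocks, so $\|s_N\|^2\le2J\gamma^2\|w\|^2$. Combine the two estimates with weights $1/\sigma$ and $1-1/\sigma$. The claim follows from (10) and $\|\hat s\|\le\|s_N\|+|\mathbf c(0)|$. ∎

For $\rho=(N-1)/2$, the gain is at most $\gamma\sqrt{3J}$. The proximal term requires storing the taps $D^i_j$, but adds no variables or constraints. Its price is that the controller need no longer coincide with the LQR when the constraints are inactive. Alternatively, one can keep $\rho=0$ and restrict the secondary process.

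**Corollary 2.** Let Assumption 1 hold, and suppose that $D^i$ has spectral norm at most $\delta_i$ for every tube. With $\bar\delta_r=\sum_{i=r+1}^N\delta_i$,
$$\|y\|_T\le(1+\sqrt N)|\mathbf c(0)|+\Big(\bar\delta_0+\Big(\frac1\sigma\sum_{r<N}\bar\delta_r^2\Big)^{1/2}\Big)\|w\|_T+\sqrt{\mathcal A_T^+}.$$

*Proof.* We have $\|f\|\le|\mathbf c(0)|+\bar\delta_0\|w\|$ and $\|\hat s-s_r\|\le|\mathbf c(0)|+\bar\delta_r\|w\|$. The mean $f$ minimizes the weighted sum of squares in (6), so $\Delta\le\sigma^{-1}\sum_r|\hat s-s_r|^2$. Now apply (9) and the triangle inequality. ∎

These tap bounds are convex constraints on the responses. For a fixed geometrically decaying sequence $\delta_i$, the gain is bounded independently of the horizon, the memory size and the update rate.

## 4. Tightness of the Bounds

In this section, $\mathcal R_k=0$. At an equilibrium with constant disturbance and constant tube, dividing (9) by $T$ and letting $T\to\infty$ gives $|y-f|^2\le N\Delta/(N+\sigma)$. For scalar responses, neither the center nor the radius can be improved.

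**Theorem 2.** Let $N\ge1$, $\rho\ge0$ and $d_1,\dots,d_N\in\mathbb R$. Define $f,\Delta$ by (6) with $s_r=\sum_{i\le r}d_i$ and $\hat s=s_N$. Suppose that $(\xi-f)^2<N\Delta/(N+\sigma)$.

For every sufficiently small $\varepsilon>0$, there are a two-input problem satisfying Assumption 1, a unit vector $\bar w\in\mathcal W$, and a tube $\theta$ with $D^i=(d_i,0)^\top\bar w^\top$, such that (5) with memory $\{\theta\}$ and $w\equiv\bar w$ has an equilibrium with $y\equiv(\xi,\varepsilon)$.

If $\rho=0$, this is also an equilibrium for every memory containing $\theta$, and for synchronous SLTMPC.

Let $\mathcal G$ be the supremum of $\limsup_T\|y\|_T/\|w\|_T$ for given $N,M,\tau,\rho$. It is taken over all problems satisfying Assumption 1, in all dimensions, over all initial memories and updates consisting of tubes of norm at most 1, with updates at least $\tau$ steps apart, and over all runs with $\|w\|_T\to\infty$.

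**Theorem 3.** Let $N\ge4$ and $M,\tau\ge1$ be integers, and let $\rho\ge0$. Put $J^*=1$ if $M=1$, and $J^*=\min\{N,M+\lceil N/\tau\rceil\}$ otherwise. Then
$$\frac1{24}\sqrt{J^*\Big(1+\frac N\sigma\Big)}\ \le\ \mathcal G\ \le\ \sqrt{2J^*\Big(1+\frac N\sigma\Big)}.$$

Both proofs prescribe a periodic sequence of plans and then construct constraints that make it optimal.

### 4.1 A Plant Made of Delay Lines

Fix positive integers $L\le N$, $J$ and $\kappa$, and real taps $d_i$ that vanish unless $i\le L$ and $\kappa$ divides $i$. Form $f,\Delta$ from their partial sums as in Theorem 2, with $L$ in place of $N$. Let
$$(\xi-f)^2<L\Delta/(L+\sigma). \tag{11}$$
Taking $e_i=e_i^*$ with $c_0=\xi$ in Lemma 2 gives scalars satisfying
$$c_i=c_{i+1}+d_{i+1}+e_i,\qquad \sum_{i<L}(c_i+\rho e_i)e_i<0,$$
where $c_i=e_i=0$ for $i\ge L$.

*Plant.* The state is $(p_1,\dots,p_{L+1},q_1,\dots,q_{L+1})$, with nominal dynamics
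$$p_1^+=u,\qquad q_1^+=0,\qquad p_{r+1}^+=p_r,\qquad q_{r+1}^+=q_r .$$
The input and each $p_r$ have $J$ *main* coordinates, with unit vectors $\mathbf 1_j$ indexed modulo $J$, and $J\kappa$ *marker* coordinates, with unit vectors $\mathbf 1'_l$ indexed modulo $J\kappa$. Each $q_r$ has $J$ main coordinates and one *idle* coordinate $q_r'$.

The set $\mathcal W$ is the centered box with half-width 1 on $q_1$ and $\nu\in(0,1]$ elsewhere. Let $Q$ and $R$ be $1/(L+2)$ times the identity. Then $P$ is diagonal, with entry $(L+2-r)/(L+2)$ at position $r$, and $B^\top PA=0$. Hence $K=0$ and $H=I$, so plans coincide with input sequences.

*Responses.* For $a$ modulo $J$, define the responses of $\theta_a$ as follows. The matrix $\Phi_u^i$ reads main coordinate $a+i/\kappa$ of the $q_1$ part of $w$, multiplies it by $d_i$, and writes it to main input $a+i/\kappa$. It is zero if $d_i=0$.

*Periodic plans.* Let $\bar w$ equal 1 on the main coordinates of $q_1$ and zero elsewhere. Put $\operatorname{ch}(t)=\lfloor t/\kappa\rfloor \bmod J$. For $k\in\mathbb Z$, define
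$$v_i(k)=c_i\mathbf 1_{\operatorname{ch}(k+i)}+\varepsilon[i=0]\mathbf 1'_k,\qquad e_i(k)=e_i\mathbf 1_{\operatorname{ch}(k+i)}+\varepsilon[i=0]\mathbf 1'_k .$$
Let $x(k)$ be the periodic state generated by $u(k)=v_0(k)$ and $w\equiv\bar w$. Let $z_i(k)$, $i\ge0$, be the nominal trajectory from $x(k)$ with inputs $v_i(k)$.

If $\theta_{\operatorname{ch}(k)}$ is used at each time $k$, the candidate (4) is $\mathbf v(k)-\mathbf e(k)$. We initialize $\hat{\mathbf c}(0)$ accordingly. The gradient of the cost (5) at $\mathbf v(k)$ is then $2\mathbf g(k)$, where $\mathbf g(k)=\mathbf v(k)+\rho\mathbf e(k)$. For sufficiently small $\varepsilon>0$,
$$\mathbf g(k)^\top\mathbf e(k)=\sum_i(c_i+\rho e_i)e_i+(1+\rho)\varepsilon^2=:-\mu<0 .$$

*Functionals.* For $l$ modulo $J\kappa$, let
$$\varphi_l(x)=-\sum_{i<L}g_i(l)^\top p_{L-i}+\sum_{r=1}^{L+1}\beta_{l,r}^\top q_r+\Lambda\,(\mathbf 1'_{l-1})^\top p_{L+1}+\Omega q_L',$$
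where $\beta_{l,r}\in\mathbb R^J$ acts on the main coordinates. Let $\omega$ be a disturbance supported on the main coordinates of $q_1$. For the responses of $\theta_a$ and $1\le r\le L+1$,
$$\varphi_l(\Phi_x^r\omega)=(\beta_{l,r}-\zeta_{l,r}(a))^\top\omega,\qquad \zeta_{l,r}(a)^\top\omega:=\sum_{i<L}g_i(l)^\top\Phi_u^{r-L+i}\omega, \tag{12}$$
with $\Phi_u^i=0$ for $i\le0$. A nonzero term requires $r-L+i=j\kappa$ and $a+j\equiv\operatorname{ch}(l+i)$ for some integer $j$. Therefore
$$\zeta_{l,r}(a)=0\quad\text{unless}\quad a=\operatorname{ch}(l+L-r). \tag{13}$$

We fix $\beta_{l,L+1}=\zeta_{l,L+1}(\operatorname{ch}(l-1))$. The remaining $\beta_{l,r}$ will also be chosen independently of $\Lambda,\Omega,\nu$. Below, $O(1)$ denotes quantities bounded independently of these three parameters.

**Lemma 3.** The following statements hold.

(i) $\varphi_l(z_i(k))=\Lambda\varepsilon\,[\,i\le L+1\text{ and }l\equiv k+i-L\,]+O(1)$.

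(ii) $\varphi_{k+1}(z_{L+1}(k))=\varphi_{k+1}(z_L(k+1))-\mu$.

(iii) Suppose that $\mathbf v(k)$ is feasible at $x(k)$, and that every feasible trajectory $\tilde{\mathbf z}$ satisfies $\varphi_k(\tilde z_L)\le\varphi_k(z_L(k))$. Then $\mathbf v(k)$ is the unique optimal plan.

*Proof.* The block $p_{L+1}$ of $z_i(k)$ equals $v_0(k+i-L-1)$ for $i\le L+1$, and has no marker component for larger $i$. All idle coordinates vanish. This gives (i).

For (ii), apply $\varphi_{k+1}$ to
$$z_L(k+1)=z_{L+1}(k)+\Phi_x^{L+1}\bar w+\sum_{i<L}A^{L-1-i}Be_i(k+1),$$
where $\Phi_x$ belongs to $\theta_{\operatorname{ch}(k)}$. The middle term contributes zero by (12). The sum contributes $-\mathbf g(k+1)^\top\mathbf e(k+1)=\mu$.

In (iii), the assumed inequality reads $\mathbf g(k)^\top(\tilde{\mathbf v}-\mathbf v(k))\ge0$. Strict convexity of the cost in the plan gives the claim. ∎

### 4.2 Proof of Theorem 2

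Take $L=N$, $J=\kappa=1$, $\Omega=0$, and $\beta_{l,r}=0$ for $r\le L$. Nothing depends on $k$ or $l$, so we omit these indices. Put
$$b=\varphi(z_N)=\Lambda\varepsilon+O(1),\qquad \mathcal V=\Gamma\mathcal W\oplus\nu\mathcal W,\qquad \eta_j=\sum_{r=0}^{j-1}h_{\mathcal V}(\varphi\circ A^r).$$

Let $\mathcal B$ be the centered box with half-width $\nu$ on $q_1'$ and $rC$ on every other coordinate at position $r$. The $q_1$ rows of $A$ and $\Gamma$ vanish. Thus, for large $C$, the box is RPI for $(A,\mathcal V)$ and contains $z_N$. Define
$$\mathcal Z=\{x\in\mathcal B:\ \varphi(A^jx)\le b-\eta_j\text{ for all }j\ge0\}.$$
This set is RPI for $(A,\mathcal V)$ by construction. It is a polytope because $A$ is nilpotent.

As $\nu\to0$, we have $\eta_1\to0$ by (12) and $\Omega=0$. Every $\eta_j$ tends to an $O(1)$ limit, since disturbances in $q_1$ never reach the markers. By Lemma 3, $\varphi(Az_N)=b-\mu$ and $\varphi(A^jz_N)=O(1)$ for $j\ge2$. Choosing first $\Lambda$ large and then $\nu$ small, we obtain $z_N\in\mathcal Z$ and $b>\eta_j$ for all $j$. In particular, $0\in\operatorname{int}\mathcal Z$. No $\varphi\circ A^j$ involves $q_1'$, so $h_{\mathcal Z}(q_1')=\nu$.

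Set $\mathcal X_f=\mathcal Z/\nu$, which is RPI for $(A,\mathcal W)$. Let $\mathcal X$ be a centered box with half-width $1+\nu$ on $q_1'$. Choose its other half-widths and the box $\mathcal U$ sufficiently large. Then Assumption 1 holds, the responses form a tube $\theta$ with $\alpha=\nu$, and $\mathbf v$ is feasible for $\theta$.

For any tube, evaluating (1) in direction $q_1'$ gives $\alpha+1\le1+\nu$. Hence every trajectory that is feasible for any memory, or for synchronous SLTMPC, ends in $\mathcal Z$ and satisfies $\varphi(\tilde z_N)\le b$. By Lemma 3(iii), the applied input is $v_0=(\xi,\varepsilon)$, and the state repeats. ∎

### 4.3 Proof of Theorem 3

In $N$ consecutive steps, the memory contains at most $M+\lceil N/\tau\rceil$ distinct tubes. A memory with one slot never changes. The upper bound thus follows from Corollary 1.

For the lower bound, let $L=N-2$ and suppose that $L/4\le J\kappa\le L/2$. Let $d_i=1$ for $i\in\{\kappa,2\kappa,\dots,J\kappa\}$ and $d_i=0$ otherwise. Each $\theta_a$ acts as a pure delay on each main channel, so its norm is 1.

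*Step 1: the deviation.* In (6), give $\hat s$ weight $\sigma$ and each $s_r=\min\{\lfloor r/\kappa\rfloor,J\}$ weight 1. The values equal to $J$ have total weight at least $(L+\sigma)/2$. The values at most $J/2$ have total weight at least $J\kappa/2\ge L/8$. Thus $f\ge J/2$, and the pairwise formula for a variance gives
$$\sigma\Delta\ge\frac1{L+\sigma}\cdot\frac{L+\sigma}2\cdot\frac L8\cdot\frac{J^2}4=\frac{J^2L}{64}.$$
The number $\xi=(f^2+L\Delta/(L+\sigma))^{1/2}$ satisfies (11). Using $L^2/(\sigma(L+\sigma))\ge L/\sigma-1$, we get
$$\xi^2\ge\frac{J^2}{64}\Big(15+\frac L\sigma\Big)\ge\frac{J^2}{64}\Big(1+\frac N\sigma\Big). \tag{14}$$

*Step 2: the tightenings.* For $r\le L$, choose
$$\beta_{l,r}=\tfrac12\zeta_{l,r}(\operatorname{ch}(l+L-r)).$$
By (13), $\beta_{l,r}-\zeta_{l,r}(a)=\pm\beta_{l,r}$ for every $a$. Let $\eta_i(l,a)=h_{\mathcal F_i^x}(\varphi_l)$ be the tightening for $\theta_a$. The set $\mathcal W$ is a centered box, and the columns of $\Phi_x^r$ not covered by (12) do not depend on $a$. Consequently,
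$$\eta_L(l,a)=:\eta(l)\quad\text{is independent of }a. \tag{15}$$
In the limit $\nu\to0$, we also have
$$\eta_i(l,a)=\Omega[i\ge L]+O(1)\quad(i\le N),\qquad \eta_{L+1}(l,\operatorname{ch}(l-1))=\eta(l). \tag{16}$$

*Step 3: the state constraints.* Put $b_l=\varphi_l(z_L(l))+\eta(l)$. Its limit as $\nu\to0$ is $\Lambda\varepsilon+\Omega+O(1)$. Let $\mathcal X$ be the intersection of the half-spaces $\varphi_l\le b_l$ with a large box, and let $\mathcal U$ be a large box. These two boxes are chosen last. We must check
$$\varphi_l(z_i(k))+\eta_i(l,\operatorname{ch}(k))\le b_l,\qquad 0\le i\le L+1 .$$
For $i=L$ and $l\equiv k$, equality holds by definition. In all other cases, Lemma 3 and (16) give a strict inequality in the limit $\nu\to0$:

- If $i<L$, the margin is at least $\Omega-O(1)$.
- If $i\ge L$ and $l\not\equiv k+i-L$, the margin is at least $\Lambda\varepsilon-O(1)$.
- If $i=L+1$ and $l\equiv k+1$, the margin is $\mu$.

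By periodicity there are finitely many inequalities. All hold if $\Omega,\Lambda$ are large and $\nu$ is then small.

*Step 4: the terminal set.* Let $C=\max\{1,|c_0|,\dots,|c_{L-1}|\}$. Let $\mathcal X_f$ be the centered box with half-width $rν$ on the markers of $p_r$ and $rC$ on all other coordinates at position $r$. It is RPI for $(A,\mathcal W)$. Since $A^N=0$, the vectors in $\Gamma\mathcal W$ have entries of modulus at most 1 and no marker component. Hence $\mathcal X_f$ is also RPI for $(A,\Gamma\mathcal W)$. It contains $z_N(k)$, whose marker has left the delay line.

As $\nu\to0$, the quantity $h_{\mathcal X_f}(\varphi_l)+\eta_N(l,a)$ tends to at most $(LC+1)\Omega+O(1)$. Choose $\Omega$ large, then $\Lambda$ large, and then $\nu$ small. Step 3 applies, $b_l>0$, and $\mathcal X_f\oplus\mathcal F_N^x\subseteq\mathcal X$ for every $\theta_a$. Therefore Assumption 1 holds, and each $\theta_a$ is a tube with $\alpha=1$.

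*Step 5: optimality.* Suppose that the memory at time $k$ consists of tubes from this family and contains $\theta_{\operatorname{ch}(k)}$. By (2) and (15), every feasible trajectory satisfies
$$\varphi_k(\tilde z_L)\le b_k-\eta(k)=\varphi_k(z_L(k)).$$
By Lemma 3(iii), $\mathbf v(k)$ is the unique optimal plan, and putting all weight on $\theta_{\operatorname{ch}(k)}$ is optimal. The prescribed sequence is thus a run. It has $|y(k)|\ge\xi$ and $|w(k)|=\sqrt J$, so (14) gives
$$\limsup_{T\to\infty}\frac{\|y\|_T}{\|w\|_T}\ge\frac18\sqrt{J\Big(1+\frac N\sigma\Big)}. \tag{17}$$

*Step 6: the memory.* There are two ways to provide the required tubes.

(a) Take $J=\min\{M,\lfloor L/2\rfloor\}$ and $\kappa=\lfloor L/(2J)\rfloor$. Store all $J$ tubes and never update.

(b) If $M\ge2$ and $\tau\le L/2$, take $\kappa=\tau$ and $J=\lfloor L/(2\tau)\rfloor\ge N/(8\tau)$. Deliver $\theta_{\operatorname{ch}(k)}$ whenever $\tau$ divides $k$, and resolve ties in $\lambda$ in favor of the newest tube. Only one slot has positive weight, so every update is accepted.

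Both choices satisfy $L/4\le J\kappa\le L/2$. Use the available choice with the larger $J$. If $M=1$, then $J=J^*$. If $M>\lfloor L/2\rfloor$, then $J^*\le N\le8J$. In the remaining case, $M\le J$ and $\lceil N/\tau\rceil\le8J$, by (b) or because $\tau>L/2\ge N/4$. Thus $J\ge J^*/9$ in all cases, and (17) proves the lower bound. ∎

## 5. Numerical Example

Let $\rho=0$, let $N$ be odd, and consider a single unit tap at lag $(N+1)/2$. The tube has norm 1, and $f=1/2$, $\Delta=(N+1)/4$. Theorem 2 realizes every
$$\xi\in\Big(\frac{1-\sqrt N}2,\ \frac{1+\sqrt N}2\Big).$$

For $N=15$ and $\xi=2$, Lemma 2 gives the stationary plan
$$\mathbf c=(2,\,2.4,\,2.8,\,3.2,\,3.6,\,4,\,4.4,\,4.8,\,4.2,\,3.6,\,3,\,2.4,\,1.8,\,1.2,\,0.6).$$
The revision is $-0.4$ on the first eight stages and $0.6$ on the last seven, so $\mathbf c^\top\mathbf e=-0.8$. At each step, the primary process lowers its predicted cost by postponing effort. Nevertheless, it permanently applies twice the input of the tube controller. The value $\xi=-1$ is also attainable, in which case the closed loop acts against the tube controller.

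For this plant, the steady-state stage cost is $|u|^2+(N+1)/(N+2)$. It is below 1 under the LQR and below 2 under the tube controller. For $\xi$ near the upper endpoint, it exceeds $N/4$ under the primary process, and also under synchronous SLTMPC.

## 6. Conclusions

This paper related the closed-loop performance of asynchronous SLTMPC to the tube controllers in its memory. With LQR terminal ingredients, the applied deviation from the LQR follows the Fejér mean of the tube responses, up to the dispersion of their partial sums and a term due to the regularizer. Without a regularizer, the resulting worst-case gain was determined up to an absolute constant. It increases with the horizon, the memory size and the update rate, and it can be reduced by a proximal term or by decaying tube responses. The lower bounds use tailored plants of growing dimension and runs that start on a periodic orbit. The sharp gain in fixed dimension, and for other terminal ingredients, remains open.
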